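\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Kn}{\mathsf K_n}
\newcommand{\Vn}{\mathsf V_n}
\newcommand{\Tn}{\mathsf T_n}
\newcommand{\Bn}{\mathsf B_n}
\newcommand{\En}{\mathsf E_n}
\newcommand{\hD}{\hat D_n}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title{Generalization of Knowledge Distillation Beyond the KL Divergence: A Second-Order View}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and He bound the generalization gap of a distilled student by that of its teacher plus a penalty in the Kullback--Leibler divergence $\Kn$ between the two training processes. For a $\beta$-uniformly stable teacher and $n$ examples, the stability part of their penalty is $\beta\sqrt{2n\Kn}$. The recent optimal tail bounds for stable algorithms reduce it to $O(\beta(\sqrt{\Kn}+\Kn))$, but $\Kn$ is often of order $n$ or infinite. We prove that the two gaps differ by an explicit label bias plus a remainder $O(\beta(\Vn+\log^2 n))$, where $\Vn$ is a sum of squared total variation distances obtained by revealing the pseudo-examples in random order. This quantity is always finite and at most $\Kn/2$, and it does not charge for a shift of the marginals. A Reed--Solomon construction shows that the remainder has the optimal order once $\Vn\ge\log^2 n$. In terms of $\Kn$ alone we obtain the optimal leading constant. For a linear classifier with Gaussian features, $\Kn=\infty$ while our remainder is $O(\log n/n)$.
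\end{abstract}

\begin{IEEEkeywords}
Knowledge Distillation, Uniform Stability, Total Variation, Transportation Inequalities
\end{IEEEkeywords}

\section{Introduction}
In knowledge distillation \cite{hinton}, a \emph{student} is trained on labels supplied by a \emph{teacher}. Its statistical effect has been studied in linear models and through variance reduction \cite{phuong,menon,xie}. Li and He \cite{lihe} proposed an analysis that does not depend on the architecture. They compare the joint law of the pseudo-data and the student with that of the real data and the teacher, and call the Kullback--Leibler (KL) divergence $\Kn$ between these laws the distillation divergence. Their main theorem states that $\gen_S\le\gen_T+\sigma\sqrt{2\Kn}$ if the teacher's gap is $\sigma^2$-sub-Gaussian, and they obtain $\sigma$ from uniform stability \cite{be}. For a $\beta$-stable teacher and a loss in $[a,b]$, the result is
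\begin{equation}
\gen_S-\gen_T\le (b-a)\sqrt{\frac{\Kn}{2n}}+\beta\sqrt{2n\Kn}.
\label{eq:lihe}
\end{equation}
They also prove a lower bound of a different form, and ask for the gap between the two to be closed.

Stronger concentration results are now available. Following \cite{fv,bkz}, Nguyen-Cung and Nguyen \cite{ncn} proved a logarithm-free moment bound for stable algorithms. Inserted into the change of measure of \cite{lihe}, it gives
\begin{equation}
|\gen_S-\gen_T|\lesssim (b-a)\sqrt{\Kn/n}+\beta\big(\sqrt{\Kn}+\Kn\big),
\label{eq:sota}
\end{equation}
the best bound of this kind that we can extract from the literature. The moment bound is optimal \cite{dew,ncn2}, so no better tail estimate can be inserted. What remains is the size of $\Kn$. It grows linearly in $n$ for a teacher with a fixed bias, and it is infinite if the student class is a null set for the teacher. Change of measure with other divergences \cite{liu} is likewise uninformative when the two processes are mutually singular. Stability bounds for non-i.i.d.\ samples cover mixing sequences \cite{mohri} and synthetic examples that are i.i.d.\ given the real sample \cite{zheng}. Neither describes a teacher that relabels its own training inputs. Marton's coupling \cite{marton} applies to any sample, but its cost is a sum of first powers of total variation distances.

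We show that the squares of these distances suffice, provided the sample is revealed in random order. Writing $\Vn$ for their sum, we prove
\begin{equation}
\gen_S=\gen_T+\Bn+O\big(\beta(\Vn+\log^2 n)\big)
\label{eq:intro}
\end{equation}
under the assumptions behind \eqref{eq:lihe}. The label bias $\Bn$ is explicit, and $|\Bn|$ is at most the first term of \eqref{eq:lihe}. Moreover $\Vn\le\min\{n,\Kn/2\}$. The estimate is two-sided, so the upper and lower bounds on $\gen_S$ agree up to the remainder. It also covers randomized teachers, and stable students of any architecture. The main step is a decoupling inequality for arbitrarily dependent variables, whose proof reveals two blocks of the sample in both orders and does not use \cite{ncn}.

We then show that the result is tight. The term $\beta\Vn$ is attained, up to a constant, by a teacher that fits a polynomial over a finite field. A second form of our bound has leading term at most $\beta\Kn$, and the coefficient one cannot be lowered. Lastly, in a linear Gaussian example with hard pseudo-labels, $\Vn$ stays bounded although the pseudo-data are at KL divergence $\Omega(\sqrt n)$ from every product law.

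\section{Preliminaries and Problem Formulation}

\subsection{Notation}
Throughout, $n\ge2$, logarithms are natural, spaces are standard Borel and maps are measurable. We write $\Delta_X$ and $\Delta_{X|Y}$ for laws and conditional laws, $\MI(\cdot\,;\cdot)$ for mutual information, and $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. For $U\subseteq[n]$, let $z_U=(z_i)_{i\in U}$. The oscillation of a function is its supremum minus its infimum. Expressions of the form $x\log(c/x)$ are zero at $x=0$.

\subsection{Risks and Training Processes}
Let $\mathcal Z=\mathcal X\times\mathcal Y$, let $\mathcal F$ be a space of models, and let $\ell:\mathcal F\times\mathcal Z\to[a,b]$. A model may carry parameters or confidence scores besides its predictions. For a law $\nu$ and a dataset $D=(z_1,\dots,z_n)$, put $L_\nu(f)=\int\ell(f,z)\,\nu(dz)$ and $L_D(f)=\frac1n\sum_i\ell(f,z_i)$.

\paragraph{Teacher Process}
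The real dataset is $D_n=((X_i,Y_i))_{i\le n}\sim P^{\otimes n}$. The teacher is $f_T=A(D_n,R)$, with an independent seed $R\sim\pi$. We assume that $A$ is \emph{$\beta$-stable} for some $\beta>0$, that is,
\begin{equation}
|\ell(A(D,r),z)-\ell(A(D',r),z)|\le\beta
\label{eq:stable}
\end{equation}
for all $r,z$ and all $D,D'$ that differ in one example. With a trivial seed, this is the assumption behind \eqref{eq:lihe}.

\paragraph{Student Process}
The teacher produces pseudo-examples $\hat Z_i=(X_i,\hat Y_i)$, for instance with $\hat Y_i=f_T(X_i)$, and the student $f_S$ is trained on $\hD=(\hat Z_i)_{i\le n}$. Our main theorem allows $\hD$ to have any law. As in \cite{lihe},
\begin{align*}
\gen_T&=\E[L_P(f_T)-L_{D_n}(f_T)],\\
\gen_S&=\E[L_P(f_S)-L_{\hD}(f_S)],\\
\Kn&=\KL(\Delta_{\hD,f_S}\|\Delta_{D_n,f_T}).
\end{align*}
A \emph{representation} of the student is a seed $\hat R$, possibly dependent on $\hD$, such that $(\hD,A(\hD,\hat R))$ has the law of $(\hD,f_S)$. We then take $f_S=A(\hD,\hat R)$. There are two main cases.
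\begin{itemize}
\item \emph{Canonical representation.} The standing assumption of \cite{lihe} is that $\Delta_{f_S|\hD=D}$ has a density $\rho(D,\cdot)$ with respect to $\Delta_{f_T|D_n=D}$ for every $D$. Given $\hD=D$, draw $\hat R$ from $\rho(D,A(D,r))\,\pi(dr)$. Thus every student allowed in \cite{lihe} has a representation.
\item \emph{Stable student.} Suppose the student runs its own $\beta$-stable algorithm with an independent seed $\hat R$. Extending $A$ to the disjoint union of the two seed spaces gives a representation. No absolute continuity is needed.
\end{itemize}

\subsection{Label Bias and Predictive Variation}
Fix a representation. Let $\mu_i$ be the law of $\hat Z_i$ given $\hat R$, and let $\bar\mu=\frac1n\sum_i\mu_i$. For $i\notin U$, let $q_{i|U}$ be the law of $\hat Z_i$ given $(\hat R,\hat Z_U)$.

\begin{definition}\label{def:main}
The \emph{label bias} is
\[
\Bn=\E[L_P(f_S)-L_{\bar\mu}(f_S)].
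\]
The \emph{predictive variation} is
\[
\Vn=\sum_{k=0}^{n-1}\delta_k^2,\qquad
\delta_k^2=\E\big[\TV(q_{i|U},\mu_i)^2\big],
\]
where the expectation includes an independent uniform choice of $(U,i)$ with $|U|=k$ and $i\notin U$. The \emph{total correlation} is $\Tn=\E\,\KL(\Delta_{\hD|\hat R}\|\mu_1\otimes\dots\otimes\mu_n)$.
\end{definition}

If the seed is independent of $\hD$, the conditioning on it can be dropped. Then $\Bn$ is the change in the student's risk when a true test example is exchanged for a pseudo-example from an independent run. The quantity $\Vn$ measures how much the pseudo-examples already seen help to predict the next one.

\begin{lemma}[Comparison with the Distillation Divergence]\label{lem:compare}
For every representation, $\Vn\le\min\{n,\Tn/2\}$. For the canonical representation,
\begin{equation}
\Kn=\underbrace{\KL(\Delta_{\hat R}\|\pi)}_{\text{Seed Shift}}
+\underbrace{\textstyle\sum_i\E\,\KL(\mu_i\|P)}_{\text{Marginal Shift}}+\Tn,
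\label{eq:decomp}
\end{equation}
and $|\Bn|\le(b-a)\sqrt{\Kn/(2n)}$.
\end{lemma}

\section{Generalization Bounds via Predictive Variation}
We bound the remainder
\[
\En:=\gen_S-\gen_T-\Bn,
\]
show that the bounds are attained, and evaluate them in an example. Complete proofs are in the Appendix.

\subsection{Upper Bound under Stability}

\begin{theorem}[Second-Order Distillation Bound]\label{thm:main}
Let $A$ be $\beta$-stable. For every representation of the student,
\begin{align}
\frac{|\En|}{\beta}&\le 2+8\Vn+12\sqrt{\Vn\log n\,\log\frac{4n}{\Vn}},
\label{eq:main1}\\
\frac{|\En|}{\beta}&\le 2+2\Vn+\sqrt{\tfrac12\Tn\log(en)}.
\label{eq:main2}
\end{align}
For the canonical representation, the first summand $2$ in each bound can be replaced by $2\min\{1,\sqrt{\Kn}\}$.
\end{theorem}

\begin{proof}[Proof Sketch]
Condition on $\hat R$, and replace $\hat Z_i$ by an independent draw from $\mu_i$, both in the training set and as the point at which the loss is evaluated. After this replacement, the usual stability identity \cite{be} accounts for $\gen_T+\Bn$ up to $2\beta$. Proposition~\ref{prop:dec} below bounds the cost of the replacement, averaged over $i$.
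\end{proof}

Bound \eqref{eq:main1} implies \eqref{eq:intro} and involves no KL divergence. Of the three terms in \eqref{eq:decomp}, the first two are no longer multiplied by $\beta$, and the third is replaced by the smaller quantity $\Vn$. Bound \eqref{eq:main2} allows a direct comparison with \eqref{eq:lihe}.

\begin{corollary}[Bound in the Distillation Divergence]\label{cor:K}
If $A$ is $\beta$-stable and the student satisfies the absolute continuity assumption of \cite{lihe}, then
\begin{align}
|\gen_S-\gen_T|&\le(b-a)\sqrt{\frac{\Kn}{2n}}+\beta\Kn\nonumber\\
&\quad+\beta\Big(2+\sqrt{\tfrac12\log(en)}\Big)\sqrt{\Kn}.
\label{eq:corK}
\end{align}
For $n\ge100$ and $0<\Kn\le n$, this is strictly smaller than the right side of \eqref{eq:lihe}.
\end{corollary}

These results use stability itself, and not only the sub-Gaussianity that it implies. Some such structure is needed, because the inequality $|\gen_S-\gen_T|\le\sigma\sqrt{2\Kn}$, required for all student laws, is equivalent to $\sigma^2$-sub-Gaussianity \cite{bg}.

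\textbf{The decoupling step:} The next inequality does not refer to learning. Let $Z=(Z_1,\dots,Z_n)$ have any joint law, with marginals $\mu_i$. Define $V$ and $T$ from $Z$ as $\Vn$ and $\Tn$ were defined from $\hD$, with a trivial seed. Let $Z^{(i)}$ be $Z$ with its $i$-th coordinate replaced by an independent draw from $\mu_i$.

\begin{proposition}[Decoupling in Random Order]\label{prop:dec}
Let $F_1,\dots,F_n$ be bounded functions such that changing one coordinate $j\ne i$ changes $F_i$ by at most $1$. Then $\Gamma=\frac1n\sum_i\E[F_i(Z)-F_i(Z^{(i)})]$ satisfies
\begin{align}
|\Gamma|&\le 8V+12\sqrt{V\log n\,\log(4n/V)},\label{eq:dec1}\\
|\Gamma|&\le 2V+\sqrt{\tfrac12T\log(en)}.\label{eq:dec2}
\end{align}
\end{proposition}

\begin{proof}[Proof Sketch]
Telescoping along a random order expresses $\Gamma$ through functions that are centered in two coordinates $i,j$. We average these over $i\in I$ and $j\in J$, for two random blocks of size $s$. Let $\delta$ bound the relevant $\delta_k$. Revealing $I$ before $J$ shows that only a fraction of about $\delta$ of the indices $j$ contribute. Revealing $J$ before $I$ shows that each contributes about $\delta$, plus a sub-Gaussian term of size $s^{-1/2}$. Multiplying the two estimates gives \eqref{eq:dec1}. For \eqref{eq:dec2}, we instead bound the conditional dependence of each pair by Pinsker's inequality, as in the pinning lemma \cite{montanari,rt}.
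\end{proof}

Doubly centered functions are also the starting point of \cite{ncn}, where the coordinates are independent. To our knowledge, the use of the two orders and the resulting bound \eqref{eq:dec1} are new.

\begin{remark}[A Fixed Order Does Not Suffice]
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ uniform on $[0,1]$ and let $Z_k=(\xi_k,\Lambda_k)$. Independently for each $k$, the list $\Lambda_k$ is $(\xi_1,\dots,\xi_{k-1})$ with probability $\epsilon=n^{-1/2}$ and is empty otherwise. Given $Z_1,\dots,Z_{k-1}$, the law of $Z_k$ is within $\epsilon$ of $\mu_k$. So in the natural order the squared distances sum to at most $1$. However, $F_i=\#\{k>i:\xi_i\in\Lambda_k\}$ gives $\Gamma=(n-1)\epsilon/2$, which is of order $\sqrt n$.
\end{remark}

\begin{remark}[Small Total Correlation]\label{rem:small}
Applying the theorem of \cite{ncn} under $\mu_1\otimes\dots\otimes\mu_n$ gives $|\Gamma|\le87(T+2\sqrt T)$. The last two terms of \eqref{eq:main2} can therefore be replaced by $87(\Tn+2\sqrt{\Tn})$, which has a better order when $\Tn=o(\log n)$. With this variant included, our bounds are never worse than \eqref{eq:sota} beyond a constant factor.
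\end{remark}

\subsection{Lower Bounds via Self-Distillation}
In both constructions below, the teacher and the student run the same deterministic $\beta$-stable algorithm on the same inputs, and $\Bn=0$. Hence $\En=\gen_S-\gen_T$.

\begin{theorem}[Tightness of the Remainder]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Let $1\le t\le n-1$ be an integer with $\beta t\le2(b-a)$. There is such a pipeline with $\hat Y_i=f_T(X_i)$ and
\[
\Vn\le t+1,\qquad \En\ge\beta t/4-\beta.
\]
\item[(ii)] Let $n\to\infty$ through odd integers, with $\beta\le(b-a)/n$. There are such pipelines, with labels sampled from the teacher, for which $\En\sim\beta\sqrt n/2$ and
\[
\En\ge2\beta\Vn,\qquad \En\ge(1-o(1))\beta\Kn.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
For (i), the teacher fits a polynomial of degree less than $n-t$ to uniform labels in a finite field. The pseudo-labels form a random Reed--Solomon codeword \cite{rs}, so essentially only the last $t$ of them are predictable. The code has minimum distance $t+1$, so a stable student can penalize every other label by $\beta t/2$. For (ii), the teacher tilts each binary label slightly toward the majority label.
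\end{proof}

Suppose that $\beta\le(b-a)/4$ and $\max\{9,\log^2n\}\le v\le n$. Part (i) with $t=\lfloor\min\{v-1,2(b-a)/\beta\}\rfloor\ge8$ gives $\En\ge\beta t/8$. Together with \eqref{eq:main1} and the trivial bound $|\En|\le2(b-a)$, this determines the worst case over $\beta$-stable pipelines up to universal constants:
\begin{equation}
\sup_{\Vn\le v}|\gen_S-\gen_T-\Bn|\asymp\min\{b-a,\ \beta v\}.
\label{eq:minimax}
\end{equation}
In part (ii), the square-root terms of \eqref{eq:main2} are of lower order. So the coefficient $2$ of $\Vn$ in \eqref{eq:main2}, and the resulting leading term $\beta\Kn$ in the bound on $|\En|$, are optimal.

\subsection{A Linear Gaussian Case Study of Predictive Variation}
We first bound $\Vn$ by two properties of the teacher. Suppose that, given $f_T$ and $X^n=(X_1,\dots,X_n)$, the labels $\hat Y_i$ are drawn independently from a fixed kernel evaluated at $(f_T,X_i)$. This includes $\hat Y_i=f_T(X_i)$. Let $P_f$ be the law of a fresh input together with the label that $f$ assigns to it.

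\begin{proposition}[Predictive Variation of a Teacher]\label{prop:teacher}
If $\hat R$ is independent of $\hD$, then for every law $\nu$ on $\mathcal Z$,
\[
\Vn\le 4\,\MI(f_T;X^n)+8n\,\E\big[\TV(P_{f_T},\nu)^2\big].
\]
\end{proposition}

The first term counts information about the inputs only. For hard labels and $\nu=P_{\bar f}$, the second involves the \emph{square} of the probability that $f_T$ disagrees with $\bar f$. The reference predictor $\bar f$ need not be accurate.

Now let $X\sim\mathcal N(0,I_d)$ with $d\ge2$, and let $Y\in\{\pm1\}$ have any conditional law. Models are vectors $w\in\mathbb R^d$, and the loss is bounded and $L$-Lipschitz in $w$. Let $A_0$ take values in the unit ball and move by at most $\kappa/n$ when one example is replaced. One choice is $A_0(D_n)=\frac1n\sum_iY_iX_i/\|X_i\|$, with $\kappa=2$.

\paragraph{Gaussian Teacher}
Let $w_T=A_0(D_n)+R$ with $R\sim\mathcal N(0,I_d/n)$, and let $\hat Y_i=\operatorname{sign}\langle w_T,X_i\rangle$. Assume that $\|\E w_T\|\ge c_0>0$.

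\paragraph{Compressed Student}
Let $w_S=\Pi A_0(\hD)$, where $\Pi$ is the orthogonal projection onto a proper subspace. Both algorithms are $\beta$-stable with $\beta=L\kappa/n$, and we use the stable student representation.

\begin{corollary}[Separation of the Three Divergences]\label{cor:gauss}
In this model, for a constant $c_\kappa>0$ depending only on $\kappa$,
\begin{gather*}
\Kn=\infty,\qquad \Tn\ge c_\kappa\sqrt n-d\log(n+1),\\
\Vn\le\kappa^2+(4\kappa^2+8d)/c_0^2.
\end{gather*}
Hence, for fixed $d,\kappa,L,c_0$,
\[
\gen_S=\gen_T+\Bn+O(\log n/n).
\]
\end{corollary}

Here \eqref{eq:lihe} and \eqref{eq:sota} are vacuous. Moreover, $\Tn$ is the least KL divergence from $\Delta_{\hD}$ to a product law. So even with the best product reference, and with the compression ignored, a penalty of the form $\beta\cdot\KL$ is of order at least $n^{-1/2}$. The reason is that teachers from different runs disagree on a fraction of order $n^{-1/2}$ of the inputs. Entropy charges for this fraction linearly, and $\Vn$ charges for its square.

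\section{Conclusion and Future Work}
Under uniform stability, the student's gap equals the teacher's gap plus the label bias, up to a remainder governed by the predictive variation. The worst-case size of this remainder is given by \eqref{eq:minimax}. Two questions are left open. We do not know whether the logarithms in \eqref{eq:main1} are needed when $\Vn<\log^2n$. Also, for noiseless real-valued pseudo-labels $\Vn$ can be of order $n$, and a Wasserstein version of Proposition~\ref{prop:dec} would suit that case better.

\onecolumn
\section{Appendix}

\subsection{Preliminary Tools}

\subsubsection{Standard inequalities}
We use the following facts; see \cite{blm}.
\begin{itemize}
\item If $g$ has oscillation at most $c$, then $|\int g\,d(\mu-\nu)|\le c\,\TV(\mu,\nu)$.
\item (Pinsker) $\TV(\mu,\nu)^2\le\KL(\mu\|\nu)/2$.
\item (Donsker--Varadhan) $\int g\,d\mu\le\KL(\mu\|\nu)+\log\int e^g\,d\nu$.
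\item (Azuma--Hoeffding) If $N$ is a sum of $s$ martingale differences, each lying in an interval of length $c$ given the past, then $\E e^{\lambda N}\le e^{\lambda^2sc^2/8}$ for all $\lambda\in\mathbb R$.
\end{itemize}
Densities between kernels are always chosen jointly measurable, which is possible on standard Borel spaces.

\subsubsection{A sub-Gaussian variable under a small weight}
\begin{lemma}\label{lem:weight}
Suppose that $\E e^{\lambda N}\le e^{\lambda^2/(2s)}$ for all $\lambda\in\mathbb R$. Let $W\in[0,1]$ depend arbitrarily on $N$, with $\E W\le\delta\le1$. Then
\[
\E[W|N|]\le\delta\sqrt{\log(4/\delta^2)/s}.
\]
\end{lemma}
\begin{proof}
Let $m=\E W$; we may assume $m>0$. The probability measure with density $W/m$ has KL divergence at most $\log(1/m)$ from the underlying one. Also $\E e^{\lambda|N|}\le2e^{\lambda^2/(2s)}$. By Donsker--Varadhan, for $\lambda>0$,
\[
\frac{\E[W|N|]}{m}\le\frac{\log(2/m)}{\lambda}+\frac{\lambda}{2s}.
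\]
Optimizing over $\lambda$ gives $\E[W|N|]\le\sqrt{m^2\log(4/m^2)/s}$. The function $x\log(4/x)$ is increasing on $[0,1]$, so $m$ can be replaced by $\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}
\begin{proof}
Since $\delta_k\le1$, we have $\Vn\le n$. For every ordering $i_1,\dots,i_n$ of $[n]$, the chain rule gives
\[
\Tn=\sum_{k=0}^{n-1}\E\,\KL\big(q_{i_{k+1}|\{i_1,\dots,i_k\}}\,\big\|\,\mu_{i_{k+1}}\big).
\]
Applying Pinsker's inequality to each term and averaging over orderings gives $2\Vn\le\Tn$.

For the canonical representation, we compute $\KL(\Delta_{\hat R,\hD}\|\pi\otimes P^{\otimes n})$ in two ways. Conditioning on $\hD$ gives
\begin{equation}
\KL(\Delta_{\hat R,\hD}\|\pi\otimes P^{\otimes n})
=\KL(\Delta_{\hD}\|P^{\otimes n})+\E\log\rho(\hD,f_S)=\Kn.
\label{eq:lift}
\end{equation}
Conditioning on $\hat R$ gives $\KL(\Delta_{\hat R}\|\pi)+\E\,\KL(\Delta_{\hD|\hat R}\|P^{\otimes n})$. Every law $Q$ with marginals $Q_i$ satisfies $\KL(Q\|P^{\otimes n})=\KL(Q\|\bigotimes_iQ_i)+\sum_i\KL(Q_i\|P)$, and \eqref{eq:decomp} follows. Finally, by Pinsker's and Jensen's inequalities and \eqref{eq:decomp},
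\[
|\Bn|\le\frac{b-a}{n}\sum_i\E\,\TV(\mu_i,P)
\le(b-a)\Big(\frac1{2n}\sum_i\E\,\KL(\mu_i\|P)\Big)^{1/2}
\le(b-a)\sqrt{\frac{\Kn}{2n}}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dec}}
In this subsection $q_{i|U}$ is the law of $Z_i$ given $Z_U$. For $j\notin U\cup\{i\}$ we have $q_{i|U}=\E[q_{i|U\cup\{j\}}\mid Z_U]$. Since $\TV(\cdot,\mu_i)^2$ is convex,
\begin{equation}
0=\delta_0\le\delta_1\le\dots\le\delta_{n-1}\le1.
\label{eq:mono}
\end{equation}

\subsubsection{Reduction to doubly centered functions}
Let $\cM_U$ be the operator that integrates the coordinates in $U$ against $\bigotimes_{j\in U}\mu_j$, and write $\cM_i=\cM_{\{i\}}$. For distinct $i,j\notin U$, define
\[
F_{i,U}=(1-\cM_i)\cM_{[n]\setminus(U\cup\{i\})}F_i,\qquad
G_{U,i,j}=\cM_{[n]\setminus(U\cup\{i,j\})}F_i,
\]
\[
\varphi_{U,i,j}=F_{i,U\cup\{j\}}-F_{i,U}=(1-\cM_i)(1-\cM_j)G_{U,i,j}.
\]
The functions $G=G_{U,i,j}$ and $\varphi=\varphi_{U,i,j}$ depend only on $(z_U,z_i,z_j)$, and we list their arguments in this order. They have three properties.
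\begin{itemize}
\item[(P1)] $\cM_i\varphi=\cM_j\varphi=0$.
\item[(P2)] $G$ has oscillation at most $1$ in $z_j$.
\item[(P3)] $\varphi$ has oscillation at most $2$ in $z_i$.
\end{itemize}
The first two are immediate. For the third, $|(1-\cM_j)G|\le1$ by (P2), and $\cM_i(1-\cM_j)G$ does not depend on $z_i$.

We have $\E F_{i,\emptyset}(Z)=0$ because $Z_i\sim\mu_i$, and $\E F_{i,[n]\setminus\{i\}}(Z)=\E[F_i(Z)-F_i(Z^{(i)})]$. Telescope between these two functions along an ordering of $[n]\setminus\{i\}$, and average over the ordering and over $i$. This gives
\begin{equation}
\Gamma=\sum_{k=0}^{n-2}p_k,\qquad p_k=\E\,\varphi_{U,i,j}(Z_U,Z_i,Z_j),
\label{eq:tele}
\end{equation}
where $(U,i,j)$ is independent of $Z$ and uniform among triples with $|U|=k$ and distinct $i,j\notin U$.

\subsubsection{Revealing two blocks in both orders}
\begin{lemma}\label{lem:two}
Let $s\ge1$ be an integer with $k+2s\le n$, and put $\delta=\delta_{k+2s-1}$. Then
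\[
|p_k|\le4\delta^2+4\delta\sqrt{\log(4/\delta^2)/s}.
\]
\end{lemma}
\begin{proof}
Take a uniform random ordering of $[n]$, independent of $Z$. Let $U$ be the set of its first $k$ entries, let $I=(i_1,\dots,i_s)$ be the next $s$ entries, and let $J=(j_1,\dots,j_s)$ be the following $s$. Let $Z'\sim\bigotimes_j\mu_j$ be independent of $Z$ and of the ordering. Every $\sigma$-field below contains the ordering, and expectations and $L^2$ norms include it. For $t\in[s]$, define the random function
\[
u_t(z)=\frac1s\sum_{m=1}^s\varphi_{U,i_m,j_t}(Z_U,Z_{i_m},z).
\]
Each triple $(U,i_m,j_t)$ is uniform, so $p_k=\frac1s\sum_t\E u_t(Z_{j_t})$. By (P1), $\int u_t\,d\mu_{j_t}=0$.

\emph{Step 1: reveal $I$, then $J$.}
Let $\mathcal G_t$ be generated by $Z_U$, $Z_I$ and the pairs $(Z_{j_l},Z'_{j_l})$ with $l\le t$. The functions $u_t$ are $\mathcal G_0$-measurable. Given $\mathcal G_{t-1}$, the law of $Z'_{j_t}$ is $\mu_{j_t}$, and the law of $Z_{j_t}$ is
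\[
q_t=q_{j_t|U\cup I\cup\{j_1,\dots,j_{t-1}\}}.
\]
Put $\epsilon_t=\TV(q_t,\mu_{j_t})$. By \eqref{eq:mono}, $\|\epsilon_t\|_2=\delta_{k+s+t-1}\le\delta$.

The positive part of $q_t-\mu_{j_t}$ is at most $q_t$, and its negative part is at most $\mu_{j_t}$. Hence there are $\mathcal G_{t-1}$-measurable functions $w_t,w_t'$ with values in $[0,1]$ such that
\[
q_t-\mu_{j_t}=w_t\,q_t-w'_t\,\mu_{j_t},\qquad
\int w_t\,dq_t=\int w'_t\,d\mu_{j_t}=\epsilon_t.
\]
Set $W_t=w_t(Z_{j_t})$ and $W'_t=w'_t(Z'_{j_t})$. Since $\E u_t(Z_{j_t})=\E\int u_t\,d(q_t-\mu_{j_t})$,
\begin{equation}
p_k=\frac1s\sum_{t=1}^s\E[W_t\,u_t(Z_{j_t})]-\frac1s\sum_{t=1}^s\E[W'_t\,u_t(Z'_{j_t})].
\label{eq:split}
\end{equation}
The variables $W_t-\epsilon_t$ are martingale differences for $(\mathcal G_t)$, each of variance at most $1/4$. Therefore
\begin{equation}
\E W_t\le\delta,\qquad
\Big\|\frac1s\sum_tW_t\Big\|_2\le\delta+\frac1{2\sqrt s}.
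\label{eq:weights}
\end{equation}
The same bounds hold for $W'_t$.

\emph{Step 2: reveal $J$, then $I$.}
Let $\mathcal H_m$ be generated by $Z_U$, $Z_J$, $Z'$ and $Z_{i_1},\dots,Z_{i_m}$. Since $Z'$ is independent of $Z$, the law of $Z_{i_m}$ given $\mathcal H_{m-1}$ is
\[
\tilde q_m=q_{i_m|U\cup J\cup\{i_1,\dots,i_{m-1}\}}.
\]
Put $\eta=\frac1s\sum_m\TV(\tilde q_m,\mu_{i_m})$. By \eqref{eq:mono}, $\|\eta\|_2\le\delta$.

Fix $t$. The variable $\frac1s\varphi_{U,i_m,j_t}(Z_U,Z_{i_m},Z_{j_t})$ is $\mathcal H_m$-measurable. Given $\mathcal H_{m-1}$, it lies in an interval of length $2/s$, by (P3). By (P1) and (P3), its conditional mean has absolute value at most $\frac2s\TV(\tilde q_m,\mu_{i_m})$. Let $N_t$ be the sum over $m$ of these variables minus their conditional means. Then, using Azuma--Hoeffding,
\begin{equation}
|u_t(Z_{j_t})|\le|N_t|+2\eta,\qquad
\E e^{\lambda N_t}\le e^{\lambda^2/(2s)}\quad(\lambda\in\mathbb R).
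\label{eq:drift}
\end{equation}
Note that $\eta$ does not depend on $t$. Since $Z'_{j_t}$ is also $\mathcal H_0$-measurable, \eqref{eq:drift} holds for $u_t(Z'_{j_t})$ as well, with another variable $N'_t$ and the same $\eta$.

\emph{Step 3: combine.}
The estimates \eqref{eq:weights} and \eqref{eq:drift} concern variables on one probability space, and neither refers to a filtration. By Lemma~\ref{lem:weight} and Cauchy--Schwarz,
\[
\frac1s\sum_t\E\big[W_t|u_t(Z_{j_t})|\big]
\le\frac1s\sum_t\E[W_t|N_t|]+2\|\eta\|_2\Big\|\frac1s\sum_tW_t\Big\|_2
\le\delta\sqrt{\frac{\log(4/\delta^2)}{s}}+2\delta^2+\frac{\delta}{\sqrt s}.
\]
The second sum in \eqref{eq:split} obeys the same bound. Adding the two and using $\log(4/\delta^2)\ge1$ proves the lemma.
\end{proof}

\subsubsection{Proof of \eqref{eq:dec1}}
For $0\le k\le n-2$, put $r=n-k$ and $s=\lceil r/4\rceil$. Then $2s-1\le\lceil r/2\rceil$, so
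\[
k+2s-1\le n-\lfloor r/2\rfloor\le n-1,
\]
and Lemma~\ref{lem:two} applies. Let $x_r=\delta^2_{n-\lfloor r/2\rfloor}$ and $\psi(x)=x\log(4/x)$. The function $\psi$ is nonnegative, increasing and concave on $[0,1]$. By \eqref{eq:mono} and $s\ge r/4$,
\[
|p_{n-r}|\le4x_r+8\sqrt{\psi(x_r)/r}.
\]
As $r$ runs from $2$ to $n$, each index $n-\lfloor r/2\rfloor$ occurs at most twice. Hence $\sum_rx_r\le2V$ and, by concavity,
\[
\sum_r\psi(x_r)\le2\sum_{k=0}^{n-1}\psi(\delta_k^2)\le2n\,\psi(V/n)=2V\log(4n/V).
\]
Now \eqref{eq:tele}, Cauchy--Schwarz and $\sum_{r=2}^n1/r\le\log n$ give
\[
|\Gamma|\le8V+8\sqrt{2V\log(4n/V)\log n}.
\]
Since $8\sqrt2<12$, this proves \eqref{eq:dec1}.\qed

\subsubsection{Proof of \eqref{eq:dec2}}
We may assume $T<\infty$. Fix $(U,i,j)$ and condition on $Z_U$. Let $q_{ij}$ be the conditional law of $(Z_i,Z_j)$, with marginals $q_i=q_{i|U}$ and $q_j=q_{j|U}$. The signed measure $q_{ij}-q_i\otimes q_j$ integrates every bounded function of $z_i$ alone, or of $z_j$ alone, to zero. Therefore
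\[
\int\varphi\,dq_{ij}
=\int G\,d\big((q_i-\mu_i)\otimes(q_j-\mu_j)\big)+\int G\,d(q_{ij}-q_i\otimes q_j).
\]
In the first term, the integral over $z_j$ has absolute value at most $\TV(q_j,\mu_j)$, by (P2). So this term has absolute value at most
\[
2\,\TV(q_i,\mu_i)\TV(q_j,\mu_j)\le\TV(q_i,\mu_i)^2+\TV(q_j,\mu_j)^2.
\]
In the second term, subtract from $G$ the (universally measurable) function $\inf_{z_j}G$ of $z_i$. The result takes values in $[0,1]$, so this term has absolute value at most $\TV(q_{ij},q_i\otimes q_j)$.

Let $\iota_k$ be the average of $\MI(Z_i;Z_U)$ over $|U|=k$ and $i\notin U$. By the chain rule, the average of $\MI(Z_i;Z_j\mid Z_U)$ over the triples in \eqref{eq:tele} is $\iota_{k+1}-\iota_k$. Pinsker's and Jensen's inequalities give
\[
|p_k|\le2\delta_k^2+\sqrt{(\iota_{k+1}-\iota_k)/2}.
\]
Since $\iota_0=0$, the chain rule also gives
\[
T=\sum_{k=0}^{n-1}\iota_k=\sum_{k=0}^{n-2}(n-1-k)(\iota_{k+1}-\iota_k).
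\]
Summing over $k$ and applying Cauchy--Schwarz,
\[
|\Gamma|\le2V+\Big(\frac T2\sum_{k=0}^{n-2}\frac1{n-1-k}\Big)^{1/2}
\le2V+\sqrt{\tfrac12T\log(en)}.
\]
This proves \eqref{eq:dec2}.\qed

\subsubsection{Proof of the bound in Remark~\ref{rem:small}}
Theorem~1 of \cite{ncn}, in the case $M=0$, states the following. Let $Z'$ have independent coordinates, and let $g_i(Z')$ satisfy $\E[g_i\mid Z'_i]=0$ and $\E[g_i\mid Z'_{[n]\setminus\{i\}}]=0$. If changing a coordinate $j\ne i$ changes $g_i$ by at most $c$, then $\|\sum_ig_i\|_p\le16pnc$ for all $p\ge2$.

Apply this with $Z'\sim\bigotimes_i\mu_i$, $g_i=F_{i,[n]\setminus\{i\}}-F_{i,\emptyset}$ and $c=2$. The function $g=\frac1n\sum_ig_i$ satisfies $\E g(Z)=\Gamma$, $\E g(Z')=0$ and $\|g(Z')\|_p\le32p$. For $x=32e|\lambda|<1$, the bound $p!\ge(p/e)^p$ gives
\[
\log\E e^{\lambda g(Z')}\le\sum_{p\ge2}x^p=\frac{x^2}{1-x}.
\]
By Donsker--Varadhan, $|\Gamma|\le32e\,(T/x+x/(1-x))$ for all $x\in(0,1)$. The infimum over $x$ is $32e(T+2\sqrt T)$, and $32e<87$.\qed

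\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:K}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $D^{i\leftarrow z}$ for the dataset $D$ with its $i$-th example replaced by $z$, and define
\[
\gamma_i(r,D,z)=\ell(A(D,r),z)-\ell(A(D^{i\leftarrow z},r),z)\in[-\beta,\beta].
\]
Let $Z'\sim P$ be independent of $(R,D_n)$. Exchanging $Z'$ with the $i$-th example of $D_n$ shows that
\[
\gen_T=\frac1n\sum_i\E\gamma_i(R,D_n,Z').
\]
Given $(\hat R,\hD)$, draw $\hat Z'_i\sim\mu_i$. For $D=(z_1,\dots,z_n)$, set $F_i^r(D)=\ell(A(D,r),z_i)/\beta$. By the definition of $\Bn$,
\begin{align*}
\gen_S-\Bn
&=\frac1n\sum_i\E\big[\ell(A(\hD,\hat R),\hat Z'_i)-\ell(A(\hD,\hat R),\hat Z_i)\big]\\
&=\frac1n\sum_i\E\gamma_i(\hat R,\hD,\hat Z'_i)
-\frac\beta n\sum_i\E\Big[F_i^{\hat R}(\hD)-F_i^{\hat R}\big(\hD^{\,i\leftarrow\hat Z'_i}\big)\Big].
\end{align*}
By \eqref{eq:stable}, the functions $F_i^r$ satisfy the hypothesis of Proposition~\ref{prop:dec}. Let $\Gamma(r)$, $V(r)$ and $T(r)$ be the quantities of that proposition for these functions and the law $\Delta_{\hD|\hat R=r}$. Then $\E V(\hat R)=\Vn$ and $\E T(\hat R)=\Tn$. Subtracting the two identities gives
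\[
|\En|\le\frac{2\beta}{n}\sum_i\tau_i+\beta\,\E|\Gamma(\hat R)|,\qquad
\tau_i=\TV\big(\Delta_{\hat R,\hD,\hat Z'_i},\ \pi\otimes P^{\otimes(n+1)}\big)\le1.
\]
The right sides of \eqref{eq:dec1} and \eqref{eq:dec2}, and the bound in Remark~\ref{rem:small}, are concave in $(V,T)$. Jensen's inequality therefore yields \eqref{eq:main1}, \eqref{eq:main2} and the variant in that remark.

For the canonical representation, \eqref{eq:lift} and the chain rule show that the KL divergence between the two laws defining $\tau_i$ is $\Kn+\E\,\KL(\mu_i\|P)$. By \eqref{eq:decomp} this is at most $2\Kn$, so $\tau_i\le\sqrt{\Kn}$ by Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:K}]
Use \eqref{eq:main2} for the canonical representation, with first summand $2\sqrt{\Kn}$. Lemma~\ref{lem:compare} gives $2\Vn\le\Tn\le\Kn$ and bounds $|\Bn|$, which proves \eqref{eq:corK}. For $0<\Kn\le n$, the comparison with \eqref{eq:lihe} follows from
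\[
2+\sqrt{\tfrac12\log(en)}<(\sqrt2-1)\sqrt n.
\]
At $n=100$ the left side is below $3.7$ and the right side is above $4.1$. For $n\ge100$ the right side has the larger derivative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{Part (i)}
\begin{proof}
\emph{Step 1: the algorithm.}
Take a prime $q\ge2n^2$, and let $P$ be uniform on $\mathbb F_q\times\mathbb F_q$. Let $\mathcal P$ be the space of polynomials over $\mathbb F_q$ of degree less than $n-t$. Write $\mathrm{err}_D(p)$ for the number of examples $(x_i,y_i)$ of $D$ with $p(x_i)\ne y_i$. The model $A(D)$ consists of a predictor $p_D\in\mathcal P$ that minimizes $\mathrm{err}_D$, together with the score
\[
s_D(x,y)=\min_{p\in\mathcal P:\,p(x)=y}\mathrm{err}_D(p)-\min_{p\in\mathcal P}\mathrm{err}_D(p)\ge0.
\]
The score is modeled on the inverse sensitivity used in differential privacy \cite{asi}. It is finite because $\mathcal P$ contains the constants. Define
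\[
\ell(A(D),(x,y))=a+\frac\beta2\min\{t,s_D(x,y)\}\in[a,b].
\]
Replacing one example changes each minimum in $s_D$ by at most $1$, so $A$ is $\beta$-stable. In particular $\gen_T\le\beta$.

Ties in the choice of $p_D$ are broken as follows. For inputs $x=(x_1,\dots,x_n)$, consider the subspace $C_x=\{(p(x_i))_{i\le n}:p\in\mathcal P\}$ of $\mathbb F_q^n$. Fix a vector of minimum Hamming weight in each coset of $C_x$. For a label vector $y$, let $e(y)$ be the vector fixed in $y+C_x$, and let $p_D$ be a polynomial with evaluation vector $y-e(y)$.

\emph{Step 2: the pseudo-data.}
The true label vector is uniform and independent of $X^n$. So given $X^n$, the vector of pseudo-labels $\hat Y_i=p_{D_n}(X_i)$ is uniform on $C_{X^n}$. Thus $\hD$ has the law of $((X_i,p(X_i)))_{i\le n}$, where $p$ is uniform on $\mathcal P$ and independent of $X^n$.

The values of $p$ at any $n-t$ distinct points are independent and uniform. Hence $\mu_i=P$ and $\Bn=0$. If $|U|\le n-t-1$, then given $\hat Z_U$ the input $X_i$ is uniform, and its label is uniform unless $X_i$ equals one of the inputs in $X_U$. So $\delta_k\le n/q$ for $k\le n-t-1$. The remaining $t$ values of $\delta_k$ are at most $1$, and therefore $\Vn\le n^3/q^2+t\le t+1$.

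\emph{Step 3: the student's gap.}
The polynomial $p$ makes no error on $\hD$, so the student's training loss is $a$. The inputs are distinct with probability at least $1-n^2/(2q)\ge3/4$. On that event, any other polynomial in $\mathcal P$ agrees with $p$ on at most $n-t-1$ inputs, and so makes at least $t+1$ errors. The student's loss is then $a+\beta t/2$ at every $(x,y)$ with $y\ne p(x)$. These points have $P$-probability $1-1/q\ge7/8$. Since the loss is never below $a$,
\[
\gen_S\ge\frac34\cdot\frac78\cdot\frac{\beta t}2\ge\frac{\beta t}4.\qedhere
\]
\end{proof}

\subsubsection{Part (ii)}
\begin{proof}
Let $Y$ be uniform on $\{\pm1\}$ and independent of $X$. The algorithm returns the mean $m\in[-1,1]$ of its training labels, and
\[
\ell(m,(x,y))=\frac{a+b}2-\frac{\beta n}2\,my\in[a,b].
\]
Replacing one example changes $m$ by at most $2/n$, so the algorithm is $\beta$-stable. On any dataset its gap is $\beta nm^2/2$; a quadratic of this kind also underlies the moment lower bound of \cite{bkz}.

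Put $\theta=n^{-1/4}$. Given $D_n$, draw the pseudo-labels independently in $\{\pm1\}$ with mean $\theta\operatorname{sign}(m_T)$, where $m_T$ is the teacher's output. Since $n$ is odd, this sign is uniform and independent of the inputs. Hence $\mu_i=P$, $\Bn=0$, and
\[
\gen_T=\frac\beta2,\qquad
\gen_S=\frac\beta2\big(1+(n-1)\theta^2\big),\qquad
\En=\frac{\beta(n-1)\theta^2}2\sim\frac{\beta\sqrt n}2.
\]
Each $q_{i|U}$ is a mixture of two laws at total variation distance $\theta/2$ from $P$, and $\delta_0=0$. So $\Vn\le(n-1)\theta^2/4$, which gives $\En\ge2\beta\Vn$. The two training kernels coincide, so by convexity
\[
\Kn=\KL(\Delta_{\hD}\|P^{\otimes n})
\le n\Big(\frac{1+\theta}2\log(1+\theta)+\frac{1-\theta}2\log(1-\theta)\Big)
=\frac{n\theta^2}2\big(1+O(\theta^2)\big).
\]
Therefore $\En\ge(1-o(1))\beta\Kn$.
\end{proof}

\subsection{Linear Gaussian Case Study (Detailed Estimates)}

\subsubsection{Proof of Proposition~\ref{prop:teacher}}
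\begin{proof}
The seed is independent of $\hD$, so we omit it. Let $P_X$ be the input law, and let $\zeta_{i|U}$ be the law of $X_i$ given $(f_T,X_U)$. Given $(f_T,X_U)$, the labels $\hat Y_U$ are independent of $\hat Z_i$. So given $(f_T,\hat Z_U)$, the example $\hat Z_i$ is obtained by drawing an input from $\zeta_{i|U}$ and labeling it with $f_T$. Its conditional law is thus at distance $\TV(\zeta_{i|U},P_X)$ from $P_{f_T}$. By convexity and the triangle inequality,
\[
\TV(\mu_i,\nu)\le\|\TV(q_{i|U},\nu)\|_2
\le\|\TV(\zeta_{i|U},P_X)\|_2+\|\TV(P_{f_T},\nu)\|_2.
\]
Since $\TV(q_{i|U},\mu_i)\le\TV(q_{i|U},\nu)+\TV(\mu_i,\nu)$, it follows that
\[
\E\,\TV(q_{i|U},\mu_i)^2\le8\,\E\,\TV(\zeta_{i|U},P_X)^2+8\,\E\,\TV(P_{f_T},\nu)^2.
\]
The inputs are independent, so Pinsker's inequality gives $\E\,\TV(\zeta_{i|U},P_X)^2\le\frac12\MI(X_i;f_T\mid X_U)$. Along any ordering of $[n]$, these conditional mutual informations sum to $\MI(f_T;X^n)$. Averaging over orderings completes the proof.
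\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:gauss}}
\begin{proof}
\emph{Step 1: the distillation divergence.}
The student lies in a proper subspace, while the teacher has a Lebesgue density. Hence $\Kn=\infty$.

\emph{Step 2: the predictive variation.}
Let $\bar w=\E w_T=\E A_0(D_n)$. The Efron--Stein inequality \cite{blm}, summed over the coordinates of $A_0$, gives $\E\|A_0(D_n)-\bar w\|^2\le\kappa^2/(2n)$. Consequently $\E\|w_T-\bar w\|^2\le(\kappa^2/2+d)/n$, and
\[
\MI(w_T;X^n)\le\MI(w_T;D_n)
\le\E\,\KL\big(\mathcal N(A_0(D_n),I_d/n)\,\big\|\,\mathcal N(\bar w,I_d/n)\big)\le\frac{\kappa^2}4.
\]
For $w\ne0$, the distance $\TV(P_w,P_{\bar w})$ is the probability that the two classifiers disagree. It equals the angle between $w$ and $\bar w$ divided by $\pi$. Put $u=\|w-\bar w\|/\|\bar w\|$. If $u<1$, the angle is at most $\arcsin u\le\pi u/2$. So in all cases $\TV(P_w,P_{\bar w})\le u$. Proposition~\ref{prop:teacher} with $\nu=P_{\bar w}$ now gives
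\[
\Vn\le\kappa^2+\frac{4\kappa^2+8d}{c_0^2}.
\]
Substituting this and $\beta=L\kappa/n$ into \eqref{eq:main1} gives $|\En|=O(\log n/n)$.

\emph{Step 3: the total correlation.}
Let $H$ denote Shannon entropy. Since the inputs are independent,
\[
\Tn=\sum_iH(\hat Y_i\mid X_i)-H(\hat Y_1,\dots,\hat Y_n\mid X^n).
\]
Homogeneous halfspaces have VC dimension $d$. By Sauer's lemma they induce at most $(n+1)^d$ labelings of $X^n$, so the last entropy is at most $d\log(n+1)$.

Let $h$ be the binary entropy function, $\Phi$ the standard normal distribution function, and $\bar X_i=X_i/\|X_i\|$. Then
\[
H(\hat Y_i\mid X_i)\ge H(\hat Y_i\mid D_n)
=\E\,h\Big(\Phi\big(\sqrt n\,\langle A_0(D_n),\bar X_i\rangle\big)\Big).
\]
Let $v$ be the output of $A_0$ after the $i$-th example has been replaced by an independent copy. Then $v$ is independent of $\bar X_i$, $\|v\|\le1$, and $\|v-A_0(D_n)\|\le\kappa/n$. Projecting $\bar X_i$ onto a plane containing $v$ shows that $|\langle v,\bar X_i\rangle|\le|\cos\alpha|$ for a uniform angle $\alpha$. So $|\langle v,\bar X_i\rangle|\le n^{-1/2}$ with probability at least $\frac2\pi\arcsin(n^{-1/2})\ge\frac2{\pi\sqrt n}$. On that event, $\sqrt n\,|\langle A_0(D_n),\bar X_i\rangle|\le1+\kappa$. Therefore
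\[
H(\hat Y_i\mid X_i)\ge\frac{c_\kappa}{\sqrt n},\qquad c_\kappa=\frac2\pi\,h\big(\Phi(-1-\kappa)\big)>0.
\]
Summing over $i$ gives the lower bound on $\Tn$.
\end{proof}

\end{document}
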